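# Sharp limits to the stability of Rawlsian demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka [12] solved a Rawlsian consumer problem for two Cobb–Douglas persons and suggested that nonsmoothness stabilizes the optimum. We determine how far this holds for $m$ persons with linearly homogeneous CES utilities of a common elasticity $\sigma$, when the number of goods is unrestricted and one price runs over $(0,\infty)$. The supremum of the Hellinger length of the path of budget shares is exactly $\pi(m-1)/2$ for $\sigma=1$, and exactly $\pi(2m-1)/2$ for $1<\sigma\le4+2\sqrt2$. For $\sigma<1$ it tends to $\pi(2-\sigma)/(4\sqrt{1-\sigma})$ as $m\to\infty$. For all $m\ge2$ and $\sigma>0$ we determine it up to an absolute factor. In terms of quantities, such a society never substitutes more than a single person if $\sigma<1$. If $\sigma>1$ and $m\ge2$, it can substitute more by a factor of order $m\sqrt\sigma$, and this order is sharp.

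**Keywords:** Rawlsian social welfare function, nonsmooth programming, sensitivity analysis, CES utility, solution path

**Mathematics Subject Classifications 2020:** 90C31; 90C47; 91B42

## 1 Introduction

Tanaka [12] extended the optimality conditions of Arrow and Enthoven [4] to locally Lipschitz functions. His application is the welfare function of Rawls [11], the minimum of individual utilities. For two Cobb–Douglas persons and two goods he found three price regimes. In the middle one the optimum lies on a kink, and its proportions do not respond to prices. He concluded that nonsmoothness is a source of stability and called for further sensitivity analysis.

The classical theory of perturbed programs (see, e.g., Bonnans and Shapiro [6]) gives local estimates whose constants depend on the data. Whole solution paths can behave badly. Bolte and Pauwels [5], strengthening an example of Torralba, constructed a bounded regularization path of infinite length for a smooth convex function in the plane. With finitely many linear pieces, the number of regimes can be exponential (Gärtner, Jaggi and Maria [8], Mairal and Yu [9]), and so can the total curvature of a central path (Allamigeon, Benchimol, Gaubert and Joswig [2]). Definability arguments give finite length (see [5]), but not its size. We know of no earlier sharp estimate for the length of a Rawlsian demand path.

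We give such estimates for the CES family of Arrow, Chenery, Minhas and Solow [3], which contains Tanaka's example. The upper bounds do not depend on the number of goods, the coefficients or the fixed prices. They are at most linear in the number $m$ of persons, although a path may cross $2^m-1$ regimes. Section 2 proves the upper bounds. Section 3 constructs the matching societies and ends with the main result, Theorem 3. Section 4 draws the consequences for Tanaka's stability claim.

We use the following notation. Let $\sigma\in(0,\infty)$ and $\rho=1-1/\sigma$. A *society* consists of $m$ utility functions of $n\ge2$ goods,

$$u_i(x)=\Big(\sum_{j=1}^n a_{ij}x_j^\rho\Big)^{1/\rho}\quad(\sigma\ne1),\qquad u_i(x)=\beta_i\prod_{j=1}^n x_j^{a_{ij}}\quad(\sigma=1),$$

extended continuously to $\mathbb R^n_+$. All $a_{ij}$ and $\beta_i$ are positive, and $\sum_j a_{ij}=1$ when $\sigma=1$. We write $a^i=(a_{i1},\dots,a_{in})$. Powers, roots and logarithms of vectors are taken coordinatewise.

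## 2 Optimality conditions and upper bounds

For prices $p>0$ and income $I>0$, the problem is

$$\text{(UM)}\qquad\begin{aligned}&\text{maximize}&&u(x)\equiv\min_{1\le i\le m}u_i(x)\\&\text{subject to}&&\langle p,x\rangle\le I,\quad x\ge0.\end{aligned}$$

By homogeneity we take $I=1$. Person $i$ is *worst off* at $x$ if $u_i(x)=u(x)$. The *budget shares* are $s_j=p_jx_j$, and $U$ denotes the optimal value.

For a probability vector $w\in\mathbb R^m$, put $a=\sum_iw_ia^i$ and

$$\Phi=\frac1{\sigma-1}\sum_ja_j^\sigma p_j^{1-\sigma}\quad(\sigma\neq1),\qquad \Phi=\sum_ja_j\log\frac{a_j}{p_j}+\sum_iw_i\log\beta_i\quad(\sigma=1).\tag{1}$$

**Lemma 1** *Problem (UM) has a unique solution $x$, which is positive and locally Lipschitz in $p$. If $w$ minimizes $\Phi$, then every person with $w_i>0$ is worst off at $x$, and*

$$s_j=\frac{a_j^\sigma p_j^{1-\sigma}}{\sum_la_l^\sigma p_l^{1-\sigma}}=a_j\,(x_j/U)^\rho.\tag{2}$$

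*Proof.* Let $w$ minimize $\Phi$. Define $s$ by the first formula in (2), and put $x_j=s_j/p_j$. This is the usual CES demand for the coefficients $a$. Thus $x$ is the unique maximizer on the budget set of $\bar u=(\sum_iw_iu_i^\rho)^{1/\rho}$, read as $\prod_iu_i^{w_i}$ when $\sigma=1$, and $s_j=a_j(x_j/\bar u(x))^\rho$.

For $\sigma\ne1$, the derivative $\partial\Phi/\partial w_i$ is $u_i(x)^\rho/\rho$ times a positive factor independent of $i$. For $\sigma=1$ it is $1+\log u_i(x)$. Both expressions increase with $u_i(x)$, so $w$ is supported on worst-off persons. Hence $\bar u(x)=u(x)$. Since $\bar u\ge u$ everywhere, $x$ is the unique solution of (UM).

The vector $a$ minimizes a strongly convex function on the compact set $\operatorname{conv}\{a^i\}$ of positive vectors, with a modulus locally uniform in $p$. (For $\sigma=1$, first minimize the last term of (1) with $a$ fixed, which gives a convex function of $a$.) The prices enter through a smooth term. Hence $a$, and therefore $x$, is locally Lipschitz in $p$. ■

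From now on $p_2,\dots,p_n$ are fixed and $p_1=e^t$. A prime denotes $d/dt$. We put $\langle f,g\rangle_s=\sum_js_jf_jg_j$, with norm $\|\cdot\|_s$.

**Definition 1.** The *Hellinger length* $L$ of the share path is the Euclidean length of the curve $\sqrt{s(t)}$ on the unit sphere:

$$L=\frac12\int_{-\infty}^{\infty}\|\zeta\|_s\,dt,\qquad\zeta=(\log s)'.$$

Let $\Lambda(m,\sigma)$ be the supremum of $L$ over all $n$, all societies of $m$ persons with elasticity $\sigma$, and all $p_2,\dots,p_n$.

**Remark.** The number $2L$ is the length in the metric of Rao [10]. By the Cauchy–Schwarz inequality, $L$ bounds $\frac12\int\sum_j|s_j'|\,dt$, the total amount of money moved between goods. A single person has $L=\pi/2$ if $\sigma\ne1$ and $L=0$ if $\sigma=1$.

The proofs rest on factoring the first share into two monotone functions. Put

$$\theta=a_1,\qquad\kappa=(x_1/U)^\rho,\qquad F=\sqrt{s_1(1-s_1)},\qquad k=|\sigma-1|,$$

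so that $s_1=\theta\kappa$. Let $\theta^-$ be the largest $a_{i1}$ with $a_{i1}\le\theta$, and $\theta^+$ the smallest with $a_{i1}\ge\theta$. Finally, put

$$\xi=(\log a)',\qquad\eta=(\log(x/U))',\qquad X=\|\xi\|_s^2,\qquad Y=\|\eta\|_s^2/\sigma^2.$$

**Lemma 2** *We have $\kappa\theta^+<1$ for all $t$. For almost all $t$,*

$$X+Y=F^2,\qquad\|\zeta\|_s^2=X+k^2Y,\tag{3}$$

$$\kappa\theta'=X,\qquad\theta\kappa'=(1-\sigma)Y,\tag{4}$$

$$X\ge V\equiv\kappa^2(\theta^+-\theta)(\theta-\theta^-).\tag{5}$$

*Proof.* Let $W$ be the set of worst-off persons at time $t$. For $i\in W$, the numbers $q_{ij}=a_{ij}(x_j/U)^\rho$ are positive and sum to one over $j$. By (2), $s_j=\sum_iw_iq_{ij}$. Some $i$ with $w_i>0$ has $a_{i1}\ge\theta$, so $\kappa\theta^+\le q_{i1}<1$.

Now let $a$, $x$ and $U$ be differentiable at $t$. For $i\in W$, the function $u_i(x(\cdot))/U(\cdot)$ attains its minimum at $t$. Therefore

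$$\sum_jq_{ij}\eta_j=0,\qquad i\in W.\tag{6}$$

Averaging with the weights $w_i$ gives $\langle1,\eta\rangle_s=0$. For $\tau$ near $t$, the worst-off persons at time $\tau$ belong to $W$. Hence $a(\tau)\in\operatorname{conv}\{a^i\mid i\in W\}$, and (6) yields

$$\sum_ja_j(\tau)\,(x_j(t)/U(t))^\rho\,\eta_j(t)=0.$$

Differentiating in $\tau$ at $t$ gives $\langle\xi,\eta\rangle_s=0$.

From $s_j=p_jx_j$ we have $\zeta_j=\delta_{1j}+\eta_j+(\log U)'$, where $\delta_{1j}$ is the Kronecker symbol. Since $\langle1,\zeta\rangle_s=0$, it follows that $(\log U)'=-s_1$. On the other hand, (2) gives $\zeta=\xi+\rho\eta$. With $f_j=\delta_{1j}-s_1$ we obtain two orthogonal decompositions,

$$f=\xi-\eta/\sigma,\qquad\zeta=\xi+\rho\eta.\tag{7}$$

As $\|f\|_s=F$, they give (3). Both $\xi$ and $\eta$ are orthogonal to $1$, so

$$s_1\xi_1=\langle f,\xi\rangle_s=X,\qquad s_1\eta_1=\langle f,\eta\rangle_s=-\sigma Y.$$

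This is (4), because $\theta'/\theta=\xi_1$ and $\kappa'/\kappa=\rho\eta_1$.

By (6) and (7), $\sum_jq_{ij}\xi_j=\sum_jq_{ij}f_j=\kappa(a_{i1}-\theta)$ for $i\in W$. Jensen's inequality gives

$$X=\sum_{i\in W}w_i\sum_jq_{ij}\xi_j^2\ \ge\ \kappa^2\sum_iw_i(a_{i1}-\theta)^2.$$

No $a_{i1}$ lies strictly between $\theta^-$ and $\theta^+$. Thus $\sum_iw_i(a_{i1}-\theta^-)(a_{i1}-\theta^+)\ge0$, which says that the last variance is at least $(\theta^+-\theta)(\theta-\theta^-)$. ■

Let $Z$ be the set of times at which $\theta\in\{a_{11},\dots,a_{m1}\}$. Almost everywhere on $Z$ we have $\theta'=0$, and so $X=0$. Put $c=\kappa\theta^+\in[s_1,1)$ and

$$J_1=\frac X{\sqrt V}\ \text{ off }Z,\qquad J_1=0\ \text{ on }Z,\qquad J_2=\frac{kY}{s_1}\sqrt{\frac c{1-c}}.$$

**Lemma 3** *We have $\sqrt X\le J_1$ almost everywhere, and $\int J_1\,dt\le\pi(m-1)$. If $\sigma>1$, then also $\int J_2\,dt\le\pi m$.*

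*Proof.* The first claim follows from (5). By (4), $\theta$ is nondecreasing, and off $Z$

$$J_1=\frac{\theta'}{\sqrt{(\theta^+-\theta)(\theta-\theta^-)}}.$$

The numbers $a_{i1}$ leave at most $m-1$ gaps, and each gap contributes at most $\pi$.

If $\sigma>1$, then $\kappa$ is nonincreasing and $kY/s_1=-\kappa'/\kappa$. On the set where $\theta^+=a_{i1}$, the substitution $c=a_{i1}\kappa$ bounds the integral of $J_2$ by $\int_0^1dc/\sqrt{c(1-c)}=\pi$. There are at most $m$ such sets. ■

**Theorem 1** *Every society of $m$ persons with elasticity $\sigma$ satisfies the following, for any number of goods and any fixed prices.*

*(a) If $\sigma<1$, then $L\le\min\Big\{\dfrac{\pi m}2,\ \dfrac{\pi(2-\sigma)}{4\sqrt{1-\sigma}}\Big\}$.*

*(b) If $\sigma=1$, then $L\le\dfrac\pi2(m-1)$.*

*(c) If $1<\sigma\le4+2\sqrt2$, then $L\le\dfrac\pi2(2m-1)$.*

*(d) If $\sigma\ge4+2\sqrt2$, then $L\le\dfrac\pi2(2m-1)\dfrac{\sigma}{\sqrt{8(\sigma-1)}}$.*

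*Proof.* Case (a): By (4), $s_1'=X+kY\ge kF^2$. Thus $s_1$ is increasing and $\int s_1'/F\,dt\le\pi$. The first bound follows from

$$\|\zeta\|_s\le\sqrt X+kF\le J_1+s_1'/F.$$

For the second we use the arithmetic–geometric mean inequality, as in the usual proof of Kantorovich's inequality:

$$2\sqrt k\,F\,\|\zeta\|_s\le k(X+Y)+(X+k^2Y)=(1+k)s_1'.$$

Divide by $F$ and integrate.

Case (b): Here $\|\zeta\|_s=\sqrt X\le J_1$.

Cases (c) and (d): Put $A=X/F$, $B=kY/F$ and $\mu=k+1/k$. Multiplying the two identities in (3) gives

$$\|\zeta\|_s^2=A^2+B^2+\mu AB.\tag{8}$$

Let $\nu=(c-s_1)/(1-s_1)$. Off $Z$ we have $0<\nu<1$ and $V\le(c-s_1)s_1=\nu F^2$. Also $c\ge s_1$ and $1-c=(1-\nu)(1-s_1)$. Hence $J_1\ge A/\sqrt\nu$ and $J_2\ge B/\sqrt{1-\nu}$, and

$$(J_1+J_2)^2\ge\frac{A^2}\nu+\frac{B^2}{1-\nu}+\frac{2AB}{\sqrt{\nu(1-\nu)}}\ge A^2+B^2+6AB.\tag{9}$$

The outer inequality also holds almost everywhere on $Z$, where $A=0$ and $J_2=B$.

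If $1\le k\le3+2\sqrt2$, then $\mu\le6$, so $\|\zeta\|_s\le J_1+J_2$. The same conclusion holds for $k\le1$, because $J_1\ge\sqrt X$, $J_2\ge B$, $\sqrt X\le F$ and

$$(\sqrt X+B)^2-(X+k^2Y)=kY\Big(\frac{2\sqrt X}F-\frac{kX}{F^2}\Big)\ge0.$$

Lemma 3 now gives (c).

In case (d) we have $\mu\ge6$, and

$$\frac{2+\mu}8(A^2+B^2+6AB)-(A^2+B^2+\mu AB)=\frac{\mu-6}8(A-B)^2\ge0.$$

Since $2+\mu=\sigma^2/(\sigma-1)$, the claim follows from (8), (9) and Lemma 3. ■

**Remark.** Part (b) holds along every line $\log p=\log p^0+td$. In its proof, replace $\delta_{1j}$ by $d_j$ and $a_{i1}$ by $\langle a^i,d\rangle$, and take $\theta=\langle s,d\rangle$ and $f_j=d_j-\theta$. When $\sigma=1$ and all $\beta_i=1$, formula (1) identifies $s$ with the $I$-projection (Csiszár [7]) of the normalized price vector onto $\operatorname{conv}\{a^i\}$. Thus the $I$-projection of a one-parameter exponential family on a finite set onto the mixtures of $m$ positive distributions has Fisher–Rao length at most $\pi(m-1)$.

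## 3 Extremal societies

If a person is worst off at his own optimal bundle, that bundle solves (UM), since $u\le u_i$. For $\sigma\ne1$, a positive bundle $x$ is proportional to the optimum of person $i$ when $p_j\propto a_{ij}x_j^{\rho-1}$, and then $s_j\propto a_{ij}x_j^\rho$. The first construction below uses one person for each prescribed choice, an idea that goes back to Afriat [1].

**Theorem 2** *Let $m\ge2$.*

*(a) If $\sigma<1$, then $\Lambda(m,\sigma)\ge\frac1{30}\min\{m,(1-\sigma)^{-1/2}\}$ and $\displaystyle\liminf_{m\to\infty}\Lambda(m,\sigma)\ge\frac{\pi(2-\sigma)}{4\sqrt{1-\sigma}}$. Three goods suffice.*

*(b) $\Lambda(m,1)\ge\pi(m-1)/2$. Four goods and $\beta_i=1$ suffice.*

*(c) If $\sigma>1$, then $\Lambda(m,\sigma)\ge\pi(2m-1)/2$. Two goods suffice.*

*(d) If $\sigma\ge9$, then $\Lambda(m,\sigma)\ge(m-1)\sqrt\sigma/24$. At most $2+(m-1)\sqrt\sigma/3$ goods suffice.*

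*Proof.* Case (a): Let $\gamma=1-2\rho=(2-\sigma)/\sigma>1$. Given $b>0$, define $h>0$ by

$$\cosh h=\frac{\cosh\gamma b}{\cosh b}.$$

Put $T_i=\tanh ih$ and $S_i=1/\cosh ih$. Let $v^i=(e^b,e^{-b})/(2\cosh b)$ for even $i$, and reverse the two entries for odd $i$. Define persons and bundles by

$$a^i=\big(T_i,\ S_i(v^i)^{1-\rho}\big),\qquad x^i=\big(T_i^{1/\rho},\ S_i^{1/\rho}v^i\big),\qquad i=1,\dots,m.$$

Then $u_l(x^i)^\rho=T_lT_i+S_lS_iC_{li}$, where $C_{li}=1$ if $l-i$ is even and $C_{li}=\cosh h$ otherwise. The identity

$$T_lT_i+S_lS_i\cosh((l-i)h)=1\tag{10}$$

shows that $u_l(x^i)^\rho\le1=u_i(x^i)^\rho$. Since $\rho<0$, person $i$ is worst off at $x^i$.

The bundle $x^i$ is proportional to his optimum at the prices $((\sinh ih)^{2-1/\rho},1,1)$, and the first of these prices increases with $i$. So the path visits the share vectors $s^i=(T_i^2,S_i^2v^i)$ in order. By (10),

$$\big\|\sqrt{s^i}-\sqrt{s^{i+1}}\big\|^2=2S_iS_{i+1}\Big(\cosh h-\frac1{\cosh b}\Big)\ge\frac{\gamma^2b^2}{\cosh b}S_{i+1}^2.$$

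Consequently

$$L\ge\frac{\gamma b}{\sqrt{\cosh b}}\sum_{i=2}^m\frac1{\cosh ih}.\tag{11}$$

Let $m\to\infty$ and then $b\to0$. We have $h/b\to\sqrt{\gamma^2-1}$ and $\int_0^\infty dr/\cosh r=\pi/2$. Hence the right side of (11) tends to

$$\frac{\pi\gamma}{2\sqrt{\gamma^2-1}}=\frac{\pi(2-\sigma)}{4\sqrt{1-\sigma}}.$$

For finite $m$ take $b=1/\gamma$. Then $h\le1$, and

$$h^2/2\le\cosh1-\cosh(1/\gamma)\le(1-1/\gamma)\sinh1\le2(1-\sigma)\sinh1,$$

so $h\le2.2\sqrt{1-\sigma}$. At least $\min\{m-1,1/h\}$ terms of (11) have $ih\le3$. Each contributes at least $1/(\sqrt{\cosh1}\,\cosh3)>0.079$. This gives the constant $1/30$.

Case (b): For small $\delta>0$ and even $i$, let

$$a^i=\big(\delta i,\ \delta i^2,\ \delta,\ 1-\delta(1+i+i^2)\big).$$

For odd $i$ exchange the last two entries. Take $p=(e^{2r/\delta^2},e^{-1/\delta^2},1,1)$ for $r=1,\dots,m$. Then

$$\Phi=\sum_ja_j\log a_j+\frac1\delta\sum_iw_i(i-r)^2-\frac{r^2}\delta.$$

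The first sum lies in $[-\log4,0]$, so a minimizer has $1-w_r\le\delta\log4$. As $\delta\to0$, the $m$ share vectors tend alternately to the third and the fourth unit vector. Each of the $m-1$ consecutive angles tends to $\pi/2$.

Case (c): For $R>1$ let $a^i=(R^i,R^{-i})$ and $p_2=1$. Put $r=(x_1/x_2)^\rho$. Person $i$ is worst off when he minimizes $R^ir+R^{-i}$, which holds for

$$R^{-2i-1}\le r\le R^{-2i+1}.$$

Such a bundle is proportional to his optimum at $p_1=R^{2i}r^{(\rho-1)/\rho}$, where $s_1=R^{2i}r/(1+R^{2i}r)$.

For $i=1,\dots,m$, take first the upper and then the lower endpoint for $r$. The resulting $2m$ prices increase, while $s_1$ alternates between $R/(1+R)$ and $1/(1+R)$. As $R\to\infty$, each of the $2m-1$ consecutive angles tends to $\pi/2$.

Case (d): Let $N=\lfloor\sqrt\sigma/3\rfloor$ and $\Gamma=\{2^{l/N}\mid l=N,\dots,mN\}$. Besides good 1, take one good of price 1 for each $\tau\in\Gamma$. For small $\delta>0$ put

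$$a_{i1}=2^i,\qquad a_{i\tau}=\frac{\max\{2\tau-2^i,0\}}{\tau^2}+\delta,\qquad i=1,\dots,m.$$

We show that each of the goods in $\Gamma$ in turn receives most of the spending on these goods.

Let $g_\tau$ be the piecewise linear function on $[2,2^m]$ with $g_\tau(2^i)=a_{i\tau}-\delta$. It is convex and nonincreasing. By Jensen's inequality, every $a\in\operatorname{conv}\{a^i\}$ with $a_1=\theta$ satisfies $a_\tau\ge g_\tau(\theta)+\delta$. A mixture of two consecutive persons attains equality for all $\tau$ at once. Minimizing $\Phi$ therefore amounts to minimizing the convex function

$$p_1^{1-\sigma}\theta^\sigma+\sum_{\tau\in\Gamma}(g_\tau(\theta)+\delta)^\sigma,\qquad2\le\theta\le2^m.\tag{12}$$

By (2), the shares are proportional to the terms of (12).

Fix $\theta\in\Gamma$ and $i\in\{1,\dots,m-1\}$ with $2^i\le\theta\le2^{i+1}$. Let $-d_\tau$ be the slope of $g_\tau$ on this interval. Then $0\le d_\tau\le4^{-i}\le4/\theta^2$ and $d_\theta=1/\theta^2$. A one-sided derivative of (12) vanishes at $\theta$, so that $\theta$ is the minimizer, at the price determined by

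$$p_1^{1-\sigma}\theta^\sigma=\theta\sum_\tau(g_\tau(\theta)+\delta)^{\sigma-1}d_\tau.\tag{13}$$

These prices increase with $\theta$, by (4).

With $H(r)=r(2-r)$, direct calculation gives

$$\theta g_\tau(\theta)=\begin{cases}H(\theta/\tau),&\tau\ge2^i,\\H(\theta/2^i)\,H(2^i/\tau),&2^{i-1}<\tau<2^i,\\0,&\tau\le2^{i-1}.\end{cases}$$

Put $\lambda=e^{-1/(4N^2)}$. Since $|1-2^{\pm1/N}|\ge1/(2N)$, we have $H(2^{\pm1/N})\le\lambda$. The function $v\mapsto\log H(2^v)$ is concave on $(-\infty,1)$ and vanishes at $0$, and $H(2)=0$. Hence $H(2^{l/N})\le\lambda^{|l|}$ for all integers $l\le N$. It follows that $\theta g_\tau(\theta)\le\lambda^l$ when $\tau$ is $l$ grid steps from $\theta$. As $\sigma\ge9N^2$, we have $\lambda^{\sigma-1}\le e^{-2}$, and so

$$\theta g_\theta(\theta)=1,\qquad\sum_{\tau\ne\theta}(\theta g_\tau(\theta))^{\sigma-1}\le\frac2{e^2-1}<\frac13.$$

Multiply the terms of (12) by $\theta^\sigma$ and let $\delta\to0$. In the limit, the term of good $\theta$ is $1$, and the other goods in $\Gamma$ total less than $1/3$. By (13), the term of good 1 is less than $1+4/3$. Thus, for small $\delta$,

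$$\sqrt{s_\theta}-\sqrt{s_\tau}>\frac{1-1/\sqrt3}{\sqrt{11/3}}>\frac15,\qquad\tau\in\Gamma\setminus\{\theta\}.$$

Since $\Gamma$ is finite, one $\delta$ serves for all $\theta\in\Gamma$.

Let $\theta<\tau$ be consecutive grid points. Between their two prices, $\sqrt{s_\theta}-\sqrt{s_\tau}$ falls by more than $2/5$, so $\sqrt s$ moves by more than $\sqrt2/5>1/4$. There are $N(m-1)$ such steps, and $N\ge\sqrt\sigma/6$. ■

The upper bounds and the examples together give the main result.

**Theorem 3** *For $m\ge2$,*

$$\Lambda(m,1)=\frac\pi2(m-1),\qquad\Lambda(m,\sigma)=\frac\pi2(2m-1)\quad(1<\sigma\le4+2\sqrt2).$$

*For $0<\sigma<1$,*

$$\sup_m\Lambda(m,\sigma)=\lim_{m\to\infty}\Lambda(m,\sigma)=\frac{\pi(2-\sigma)}{4\sqrt{1-\sigma}}.$$

*For all $m\ge2$ and $\sigma>0$, we have $G/50\le\Lambda(m,\sigma)\le\pi G$, where*

$$G=\begin{cases}\min\{m,(1-\sigma)^{-1/2}\},&\sigma<1,\\m\sqrt\sigma,&\sigma\ge1.\end{cases}$$

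*Proof.* Combine Theorems 1 and 2. For the lower bound by $G/50$, use Theorem 2(c) when $1<\sigma<9$ and Theorem 2(d) when $\sigma\ge9$. ■

**Remark.** The worst case is discontinuous at Tanaka's Cobb–Douglas specification: it more than doubles as soon as $\sigma>1$. Moreover, a single person has $L=\pi/2$ however large $\sigma$ is, whereas two persons and sufficiently many goods already produce a length of order $\sqrt\sigma$.

## 4 Economics application

The insensitivity observed in [12] concerns the proportions of the bundle. The vector $\eta$ measures their change, since the proof of Lemma 2 gives

$$\eta_j=(\log x_j)'-\sum_ls_l(\log x_l)'.$$

Thus $\|\eta\|_s^2$ is the Divisia variance of the quantity changes (see Theil [13]). It vanishes exactly when all quantities change at the same proportional rate, as they do in Tanaka's middle regime.

**Definition 2.** The *total substitution* of a society is $Q=\int_{-\infty}^\infty\|\eta\|_s\,dt$.

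A single person has $X=0$, and hence $\|\eta\|_s=\sigma F$. For $\sigma\ne1$ his share $s_1$ traverses $(0,1)$ with $|s_1'|=kF^2$, so his total substitution is $Q_0=\pi\sigma/|\sigma-1|$, whatever his coefficients. For $\sigma=1$ it is infinite.

By (3), every society satisfies $\|\eta\|_s\le\sigma F$ almost everywhere. Locally, then, Tanaka's principle is correct: a Rawlsian society substitutes no faster than one person with the same budget shares. Over the whole price range the answer depends on $\sigma$.

**Corollary 1** *If $\sigma<1$, every society has $Q\le Q_0$. If $\sigma>1$ and $m\ge2$, the supremum over societies of $m$ persons, with any number of goods and any fixed prices, satisfies*

$$\max\Big\{m,\ \frac{m\sqrt\sigma}{160}\Big\}\le\sup\frac Q{Q_0}\le m\sqrt\sigma.$$

*Proof.* We have $\pi Q/Q_0=\int k\sqrt Y\,dt$. If $\sigma<1$, then $k\sqrt Y\le kF\le s_1'/F$, which proves the first claim.

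Let $\sigma>1$. With $A$ and $B$ as in (8), we have $k^2Y=B(B+kA)$, $A\le\sqrt X\le J_1$ and $B\le J_2$. Lemma 3 and the Cauchy–Schwarz inequality give

$$Q/Q_0\le\sqrt{m(m+k(m-1))}\le m\sqrt\sigma.$$

Conversely, $\|\zeta\|_s\le J_1+k\sqrt Y$, so the supremum $M$ of $Q/Q_0$ satisfies $M\ge2\Lambda(m,\sigma)/\pi-m+1$. Theorem 2(c) gives $M\ge m$. Adding these two inequalities yields $M\ge\Lambda(m,\sigma)/\pi$, and Theorem 3 completes the proof. ■

Tanaka's two persons generate $3=2^2-1$ regimes. The following example shows that this pattern continues, so Theorem 1 could not have been obtained by bounding the number of regimes. Its first step adapts the doubling argument of Mairal and Yu [9].

**Example.** *For every $m\ge2$ and $\varepsilon>0$ there are $m$ Cobb–Douglas persons, $m$ goods and fixed prices $p_2,\dots,p_m$ within $\varepsilon$ of 1 with the following property. Every nonempty set of persons is exactly the worst-off set for some $p_1$ within $\varepsilon$ of 1.*

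Let $v_1,\dots,v_m\in\mathbb R^{m-1}$ be affinely independent, and let $y$ be the Euclidean projection of a point $z$ onto their convex hull. Say that $z$ *selects* $S$ if the barycentric coordinates of $y$ are positive exactly on $S$, and $\langle z-y,v_i-y\rangle<0$ for $i\notin S$. We first construct such a simplex and an affine map $z(t)$ so that every nonempty $S$ is selected at some time $t_S$.

The case $m=1$ is trivial. Given the construction for $m$, shift $t$ so that all $t_S<-1$, and put

$$\tilde v_i=(v_i,0),\qquad\tilde v_{m+1}=(z(2),1),\qquad\tilde z(t)=(z(t),Kt).$$

Let $\omega(t)$ be the weight of $\tilde v_{m+1}$ in the projection $\tilde y$ of $\tilde z(t)$. For large $K$, the point $\tilde z(t_S)$ still selects $S$, we have $\omega(-1)=0$, and $\tilde z(1)$ selects $\{m+1\}$.

By continuity, $(-1,1)$ contains an open interval on which $0<\omega<1$, with $\omega=0$ at its left end and $\omega=1$ at its right end. On this interval $\tilde y=(1-\omega)(y,0)+\omega\tilde v_{m+1}$, where $y$ is the projection of $z(\tau)$ and

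$$\tau=\frac{t-2\omega}{1-\omega}.$$

The parameter $\tau$ runs continuously from a value at least $-1$ to $-\infty$, so it passes through every $t_S$. Since $\tilde z-\tilde y$ is orthogonal to $(y,0)-\tilde y$, we have

$$\langle\tilde z-\tilde y,\tilde v_i-\tilde y\rangle=(1-\omega)\langle z(\tau)-y,v_i-y\rangle,\qquad i\le m.$$

Hence $S\cup\{m+1\}$ is selected when $\tau=t_S$. This completes the induction.

Now identify $\mathbb R^{m-1}$ isometrically with $\{y\in\mathbb R^m\mid\sum_jy_j=0\}$, and rescale $t$, so that $z(t)=z(0)+t(e_1-\mathbf 1/m)$. Here $e_1$ is the first unit vector and $\mathbf 1=(1,\dots,1)$. Put

$$\beta_i=1,\qquad a^i=(\mathbf 1+\delta v_i)/m,\qquad\log p=\delta(z(0)+t_Se_1).$$

For $a=(\mathbf 1+\delta y)/m$, Taylor expansion of (1) gives $m\Phi/\delta^2=\frac12\|y-z(t_S)\|^2+O(\delta)$, up to a term independent of $y$. So the minimizing $y$ tends to the projection of $z(t_S)$ as $\delta\to0$. For small $\delta$, the persons in $S$ have positive weights and are worst off by Lemma 1. For $i\notin S$,

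$$\log\frac{u_i(x)}U=\langle a^i-s,\log s-\log p\rangle=\frac{\delta^2}m\big(\langle v_i-y,\ y-z(t_S)\rangle+O(\delta)\big)>0.$$

All the prices used tend to 1 as $\delta\to0$. ■

## 5 Conclusion

For Rawlsian societies with a common CES elasticity and one moving price, we have determined the worst-case length of the share path up to an absolute factor. We have found its exact value for $1\le\sigma\le4+2\sqrt2$, and its exact limit in large societies for $\sigma<1$. A kink never accelerates substitution at given budget shares. This advantage persists over the whole price range when $\sigma<1$, and it can be reversed when $\sigma>1$. The exact value of $\Lambda(m,\sigma)$ remains open for $\sigma>4+2\sqrt2$ and for finite $m\ge2$ with $\sigma<1$, and we do not claim that $4+2\sqrt2$ is the true end of the range in which $\Lambda(m,\sigma)=\pi(2m-1)/2$. Persons with different elasticities would require a new argument, since the factorization $s_1=\theta\kappa$ uses a common $\sigma$.
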